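# A Short Proof of the Phase Transition for Parallel Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk or Lévy process with negative drift has to reach a high level, and the available simulation time is shared equally among $N$ independent copies. Garcia, Bermolen, Jonckheere and Shneer showed that sharing asymptotically multiplies the probability of success by $N$ below an explicit threshold, and by $0$ above it. Their proof rests on exact finite-horizon ruin asymptotics, which come from two-dimensional renewal theory. This note gives a self-contained proof of about a page, using one exponential martingale, optional stopping and Chebyshev's inequality. The same computation covers both sides of the threshold, in discrete and continuous time. It needs a weaker assumption on the budget and gives exponentially fast convergence.

**Key words:** parallel exploration, first passage time, random walk, Lévy process, exponential martingale

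## 1. Introduction

Running several simulations in parallel gives several chances of observing a rare event. If the total running time is fixed, it also shortens each run. Garcia et al. (2025) determine which effect prevails when the event is the passage of a light-tailed random walk or Lévy process over a high level. Their main theorem, stated for the two settings as their Theorems 1 and 2, exhibits a sharp threshold in the number of runs.

They derive it from the exact asymptotics of finite-horizon passage probabilities due to Höglund (1990) and Palmowski and Pistorius (2009). These depend on a two-dimensional renewal theorem and, for Lévy processes, on ladder processes and the Wiener–Hopf factorization. The resulting exponential rates are then compared in three separate cases.

Other parts of ruin theory offer lighter routes. Conditionally on being finite, the passage time obeys a law of large numbers; see Asmussen and Albrecher (2010, Chapter V), Griffin and Maller (2011, Theorem 3.1), and the short derivation from the Cramér–Lundberg estimate in Palmowski and Pistorius (2009, Remark 3). This yields the threshold when the total budget exceeds the typical passage time. It does not do so for shorter budgets, where both probabilities being compared are negligible relative to that of ever reaching the level. Alternatively, one can use logarithmic asymptotics for passage times, as developed by Martin-Löf (1986) and Collamore (1998). That approach is the closest to the present one. It requires establishing the decay rates and then comparing them.

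The proof below never determines a decay rate. It uses two classical inequalities, both proved here in a few lines. One is the time-dependent Lundberg inequality, whose martingale proof goes back to Gerber (1973); see also Grandell (1991). The other is the change-of-measure step in the lower bound of Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2). Each has a free parameter, which is normally optimized. The contribution of this note is to give both the *same, non-optimal* parameter. Their leading terms then cancel, and the theorem reduces to the sign of a product of two numbers.

### Problem Statement and Contributions

The aim is to compare $N$ particles, each run for time $B/N$, with one particle run for time $B$.

1. **One argument for all regimes.** Both limits follow from a single inequality, (7) below. No renewal theory, overshoot estimate, central limit theorem or Legendre transform is involved.

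2. **A slightly stronger statement.** Only the first-order behaviour of the budget is prescribed, and the error is exponentially small on both sides of the threshold. Lattice walks and Lévy processes without a Gaussian part need no separate treatment.

The restart results of Garcia et al. (2025) concern a different process and are not considered here.

### Organization of the paper

Section 2 describes the model, Section 3 states the theorem, and Section 4 proves it. Section 5 concludes.

## 2. Exploration strategy

Let $Z$ be either a random walk with i.i.d. increments, indexed by $t\in\{0,1,2,\dots\}$, or a càdlàg Lévy process, indexed by $t\in[0,\infty)$. In both cases $Z(0)=0$, and $Z(1)$ is assumed not to be almost surely constant. For $x>0$ put
$$\tau(x)=\inf\{t: Z(t)\ge x\},\qquad \inf\emptyset=\infty .$$
Write $\tau^{(N)}(x)$ for the minimum of $N$ independent copies of $\tau(x)$. Given a total budget $B(x)>0$, the gain from parallel exploration is
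$$R_N(x)=\frac{\mathbb P\big(\tau^{(N)}(x)\le B(x)/N\big)}{\mathbb P\big(\tau(x)\le B(x)\big)} .$$
All limits are taken as $x\to\infty$ with $N$ fixed.

## 3. Main results

Let $\psi(\theta)=\log\mathbb E\,e^{\theta Z(1)}$, and let $\Lambda_+$ be the interior of the interval $\{\theta>0:\psi(\theta)<\infty\}$. The only further assumption on $Z$ is Cramér's condition:
$$\psi(\lambda^*)=0\quad\text{for some }\lambda^*\in\Lambda_+. \tag{1}$$

**Theorem 1.** *Let $Z$ be a random walk or Lévy process as in Section 2 that satisfies (1). Suppose that*
$$x/B(x)\longrightarrow\psi'(\lambda)\quad\text{for some }\lambda\in\Lambda_+. \tag{2}$$
*Then, for every integer $N\ge2$,*
$$\lim_{x\to\infty}R_N(x)=\begin{cases}N,&\text{if }N\psi'(\lambda)<\psi'(\lambda^*),\\[2pt] 0,&\text{if }N\psi'(\lambda)>\psi'(\lambda^*).\end{cases}$$
*In both cases $R_N(x)$ differs from its limit by $O(e^{-cx})$ for some $c>0$.*

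**Remark 1.** Theorems 1 and 2 of Garcia et al. (2025) assert the same limits, under (1), for budgets satisfying
$$x=\psi'(\lambda)B(x)+o\big(\sqrt{B(x)}\big).$$
This relation forces $B(x)\to\infty$, and dividing it by $B(x)$ gives (2). Theorem 1 therefore contains both results. The value $\psi'(\lambda)=0$, which corresponds to superlinear budgets, is allowed. The borderline case $N\psi'(\lambda)=\psi'(\lambda^*)$ is excluded here as it is there.

Since $R_1=1$, the best number of particles can be read off directly.

**Corollary 1 (Optimal number of particles).** *In the setting of Theorem 1, compare $N=1$ and all $N\geq 2$ covered by the theorem. If $0<\psi'(\lambda)<\psi'(\lambda^*)$, the limiting gain is largest at*
$$N^*=\big\lceil\psi'(\lambda^*)/\psi'(\lambda)\big\rceil-1 .$$
*If $\psi'(\lambda)\ge\psi'(\lambda^*)$, it is largest at $N^*=1$.*

The idea of the proof is as follows. Below the threshold, arrivals after time $B/N$ must be shown to be negligible; above it, arrivals before that time. In each case they are compared with paths that travel at a speed $v=\psi'(\theta)$. The speed is chosen so that the arrival time $x/v$ is within the budget, but on the other side of $B/N$ from the unwanted arrivals. Under the exponential tilt with parameter $\theta$, the comparison paths are typical and the unwanted ones carry an exponentially larger likelihood ratio. The unwanted ones are therefore exponentially rarer under the original law.

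## 4. Proof of Theorem 1

### 4.1. Preliminaries

For $\theta\in\Lambda_+$ one has $\mathbb E\,e^{\theta Z(t)}=e^{t\psi(\theta)}$. By independence of increments,
$$M_t=\exp\{\theta Z(t)-t\psi(\theta)\}$$
is a positive martingale with mean one. In continuous time it is right-continuous, and $\tau(x)$ is a stopping time for the usual augmented filtration.

Differentiating under the expectation shows that $\psi$ is smooth on $\Lambda_+$, and that $\psi'(\theta)$ and $\psi''(\theta)$ are the mean and variance of the law
$$e^{\theta y-\psi(\theta)}\,\mathbb P(Z(1)\in dy). \tag{3}$$
In particular $\psi''>0$, so $\psi'(\Lambda_+)$ is an open interval. Since $\psi$ is strictly convex and vanishes at $0$ and $\lambda^*$, we have $\psi'(\lambda^*)>0$, and for $\theta\in\Lambda_+$,
$$\psi(\theta)\ \text{ has the same sign as }\ \psi'(\theta)-\psi'(\lambda^*). \tag{4}$$

### 4.2. Proof

Two auxiliary lemmas are needed. They are proved in Section 4.3.

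**Lemma 1.** *Let $\theta\in\Lambda_+$ and $x,t>0$. Put $A=\{\tau(x)\le t\}$ if $\psi(\theta)\ge0$, and $A=\{t<\tau(x)<\infty\}$ if $\psi(\theta)<0$. Then*
$$\mathbb P(A)\le\exp\{-\theta x+t\,\psi(\theta)\}. \tag{5}$$

**Lemma 2.** *Fix $\theta\in\Lambda_+$ with $v=\psi'(\theta)>0$, and put $n=\lceil (x+x^{2/3})/v\rceil$. There is a constant $K$ such that, for all large $x$,*
$$\mathbb P(\tau(x)\le n)\ge\tfrac12\exp\Big\{-\theta x+\frac xv\,\psi(\theta)-Kx^{2/3}\Big\}. \tag{6}$$

**Proof of Theorem 1.** Write $\tau=\tau(x)$, $B=B(x)$, $u=\psi'(\lambda)$ and $u^*=\psi'(\lambda^*)$. By (2), $u\ge0$ and $x=O(B)$.

Let $p=\mathbb P(\tau\le B/N)$. Lemma 1 with $\theta=\lambda^*$ gives $p\le e^{-\lambda^*x}$, so
$$\mathbb P\big(\tau^{(N)}(x)\le B/N\big)=1-(1-p)^N=Np\,\big(1+O(e^{-\lambda^*x})\big).$$
It therefore suffices to show that $r=p/\mathbb P(\tau\le B)$ tends exponentially fast to $1$ if $Nu<u^*$, and to $0$ if $Nu>u^*$.

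The number $\max(u,u^*)$ lies in the open interval $\psi'(\Lambda_+)$. It is larger than $Nu$ in the first case, and smaller than $Nu$ in the second because $N\ge2$. Hence we can fix $\theta\in\Lambda_+$ such that
$$v=\psi'(\theta)\quad\text{lies strictly between}\quad Nu\quad\text{and}\quad\max(u,u^*).$$
Let $A$ be the event of Lemma 1 for this $\theta$ and $t=B/N$. By (4), the two cases are:

| Case | Position of $v$ | $\psi(\theta)$ | $u/v-1/N$ | $A$ |
|---|---|---|---|---|
| $Nu<u^*$ | $u\le Nu<v<u^*$ | negative | negative | $\{B/N<\tau<\infty\}$ |
| $Nu>u^*$ | $\max(u,u^*)<v<Nu$ | positive | positive | $\{\tau\le B/N\}$ |

In both cases $v>u\ge 0$ and
$$\gamma:=\psi(\theta)\Big(\frac uv-\frac1N\Big)>0 .$$
The integer $n$ of Lemma 2 satisfies $n/B\to u/v<1$, so $\mathbb P(\tau\le B)\ge\mathbb P(\tau\le n)>0$ for large $x$. Divide (5) by (6). The terms $\theta x$ cancel, leaving
$$\frac{\mathbb P(A)}{\mathbb P(\tau\le B)}\le2\exp\Big\{\psi(\theta)\Big(\frac BN-\frac xv\Big)+Kx^{2/3}\Big\}=e^{-(\gamma+o(1))B}. \tag{7}$$
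The left side is at least $1-r\ge0$ in the first case, and equals $r$ in the second. Since $x=O(B)$, the right side is $O(e^{-cx})$ for some $c>0$. ∎

### 4.3. Proofs of auxiliary lemmas

**Proof of Lemma 1.** Write $\tau=\tau(x)$. For every integer $k\geq1$, optional stopping at the bounded time $\tau\wedge k$ gives
$$\mathbb E[M_\tau;\ \tau\le k]\le\mathbb E\,M_{\tau\wedge k}=1 .$$
Letting $k\to\infty$ yields $\mathbb E[M_\tau;\ \tau<\infty]\le1$. On $A$ we have $Z(\tau)\ge x$, by right-continuity in the Lévy case. We also have $\tau\psi(\theta)\le t\psi(\theta)$, by the definition of $A$. Thus
$$1\ge\mathbb E[M_\tau;\ A]\ge e^{\theta x-t\psi(\theta)}\,\mathbb P(A).\qquad\square$$

**Proof of Lemma 2.** Define a probability measure by $d\mathbb Q=M_n\,d\mathbb P$. The density is a product over the increments $Z(j)-Z(j-1)$, $1\le j\le n$, so under $\mathbb Q$ these increments are independent with law (3). Let
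$$G=\{|Z(n)-nv|\le x^{2/3}\}.$$
Chebyshev's inequality gives $\mathbb Q(G^c)\le n\psi''(\theta)x^{-4/3}\to0$. On $G$,
$$x\le Z(n)\le x+2x^{2/3}+v .$$
The first inequality shows that $G\subset\{\tau(x)\le n\}$. The second, together with $n=x/v+O(x^{2/3})$, bounds $M_n$ on $G$. Thus, for a suitable constant $K$ and all large $x$,
$$\frac12\le\mathbb Q(G)=\mathbb E[M_n;\ G]\le\exp\Big\{\theta x-\frac xv\,\psi(\theta)+Kx^{2/3}\Big\}\,\mathbb P(\tau(x)\le n).\qquad\square$$

## 5. Conclusion

The phase transition concerns a ratio of two probabilities, and it can be proved without finding the asymptotics of either. Away from the threshold, (7) has an exponential margin, which absorbs the crude error in Lemma 2. The overshoot causes no difficulty: it has the favourable sign in Lemma 1, and it does not appear in Lemma 2, which works at a deterministic time. The threshold $\psi'(\lambda^*)$ arises from (4), as the speed at which $\psi$ changes sign.
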